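# THE GAP BETWEEN INDEPENDENT- AND SAME-REALIZATION EFFICIENCY IN AUTOREGRESSIVE ORDER SELECTION

Claude

*Autonomous unpublished manuscript*

Suppose that finite autoregressions are fitted to an AR($\infty$) process. Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] proved that AIC, which is efficient in Shibata's sense for predicting an independent replicate, is also efficient for predicting the observed series. Under their regularity conditions, we determine how far this extends to other order selection rules that are efficient in Shibata's sense (in $r$th mean for some $r>1$). For Gaussian noise, all limit points of the same-realization efficiency ratio of such a rule lie between $1-3/\pi$ and an explicit constant $3.415\ldots$. Both bounds are attained, along a subsequence of sample sizes, for a process that meets every assumption of Ing and Wei. Next, without normality, we consider rules that minimize $n\,\mathrm{AIC}(k)$ up to a nondecreasing tolerance $\psi(k)=o(k)$. They are all efficient in Shibata's sense. They are all efficient for same-realization predictions, for every process in the class, if and only if $\psi(k)=o(k^{1/2})$. In particular, the shape condition of Ing and Wei can be dropped from their theorem. Finally, we characterize the Gaussian processes for which no gap occurs, and show that a gap is confined to sample sizes of density zero when the maximal order is nondecreasing.

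**1. Introduction.** When an autoregression is only an approximation, an order selection rule has to be judged by its forecasts. Shibata [13] did this with forecasts of an independent copy of the data, and proved that AIC [1] is asymptotically as good as the best order. His result is robust: the criterion may be perturbed by random terms that are small relative to its penalty ([13], Theorem 4.2). Jirak and Köstenberger [9] have extended both statements to a wide class of weakly dependent processes.

A forecaster, however, wants the next value of the series at hand. Ing and Wei [8] showed that AIC and four related criteria remain efficient for this purpose, provided that the risk curve satisfies a shape condition, (K.6). Ing [6] treated accumulated prediction errors and varying penalties under a condition of the same kind. It is natural to ask whether these results are instances of a general principle. Does efficiency for independent-realization predictions imply efficiency for same-realization predictions? If not, how much can be lost or gained?

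To make the question precise, let $x_1,\ldots,x_n$ be observed from the stationary process

$$x_t+\sum_{i=1}^\infty a_ix_{t-i}=e_t,\tag{1.1}$$

where the $e_t$ are independent with mean zero and variance $\sigma^2>0$. The candidate orders are $1\le k\le K_n$. Put $N=n-K_n$, $\mathbf x_t(k)=(x_t,\ldots,x_{t-k+1})'$ and

$$\hat R(k)=\frac1N\sum_{t=K_n}^{n-1}\mathbf x_t(k)\mathbf x_t'(k),\qquad \hat{\mathbf a}(k)=-\hat R^{-1}(k)\frac1N\sum_{t=K_n}^{n-1}\mathbf x_t(k)x_{t+1}.$$

Let $\hat\sigma_k^2$ be the mean of the $N$ squared residuals, and let $\mathrm{AIC}(k)=\log\hat\sigma_k^2+2k/n$. The forecast of $x_{n+1}$ is $\hat x_{n+1}(k)=-\mathbf x_n'(k)\hat{\mathbf a}(k)$. For an independent copy $\{y_t\}$ it is $\hat y_{n+1}(k)=-\mathbf y_n'(k)\hat{\mathbf a}(k)$. A *rule* is a sequence of statistics $\hat k_n=\hat k_n(x_1,\ldots,x_n)\in\{1,\ldots,K_n\}$. As in [8], its two efficiency ratios are

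$$PE_n=\frac{E(x_{n+1}-\hat x_{n+1}(\hat k_n))^2-\sigma^2}{\min_kE(x_{n+1}-\hat x_{n+1}(k))^2-\sigma^2},\qquad PEI_n=\frac{E(y_{n+1}-\hat y_{n+1}(\hat k_n))^2-\sigma^2}{\min_kE(y_{n+1}-\hat y_{n+1}(k))^2-\sigma^2}.$$

The two mean-squared prediction errors (MSPEs) are known to differ for a fixed misspecified order [10] and for the random walk [5]. In the present setting they agree asymptotically for every nonrandom order [7]. Any gap is therefore created by the selection alone.

Section 2 lists the assumptions, which remain in force throughout, and defines S-efficiency, a moment form of Shibata's property. In Section 3 we show that, for Gaussian noise, every S-efficient rule satisfies

$$1-\frac3\pi\le\liminf_{n\to\infty}PE_n\le\limsup_{n\to\infty}PE_n\le3.415\ldots.$$

We construct a process, satisfying (K.6), for which both bounds are attained. For the same process, a simple rule that makes a short list by AIC and then looks at the current forecasts has $PE_n\to2$ along a subsequence.

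Section 4 finds exactly where the conclusion of [8] stops being true. Among approximate minimizers of AIC, the boundary is a tolerance of order $k^{1/2}$ (Theorem 3). Among Gaussian processes, it is a condition on the spread of the nearly optimal orders (Theorem 4). The proofs are in Section 5, and Section 6 contains concluding remarks.

We borrow from [7, 8] the device of setting aside the last $\sqrt n$ observations. The proof in [8] and the general criterion in [6], Proposition 2, compare the selected forecast with the forecast at a nonrandom order. This is not enough when distant orders are nearly tied. We instead approximate the whole path of forecasts and the whole AIC curve.

**2. Preliminary results.** The following assumptions are those of [8], whose (K.1)(b) is our (K.1).

(K.1) $A(z)=1+\sum_ia_iz^i$ has no zeros in $|z|\le1$, and $\sum_ii^{1/2}|a_i|<\infty$.

(K.2) The distribution functions of the $e_t$ are Hölder continuous, with exponent and constant not depending on $t$.

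(K.3) $\sup_tE|e_t|^q<\infty$ for every $q>0$.

(K.4) For some $\delta_1>0$, $K_n^{2+\delta_1}/n$ is bounded away from $0$ and $\infty$.

(K.5) Infinitely many $a_i$ are nonzero.

For a sequence $\mathbf z$, let $\|\mathbf z\|_R^2=E(\sum_iz_ix_{-i})^2$. Let $\mathbf a=(a_1,a_2,\ldots)'$, and let $\mathbf a(k)$ minimize $E(x_{t+1}+\mathbf x_t'(k)\mathbf z)^2$. Finite vectors are extended by zeros. Define

$$L_n(k)=\frac{k\sigma^2}N+\|\mathbf a-\mathbf a(k)\|_R^2,\qquad D_n(k)=\frac{NL_n(k)}{\sigma^2}.$$

Let $k_n^*$ minimize $D_n$ over $1\le k\le K_n$, and put $d_n=D_n(k_n^*)$. Under (K.5), $d_n\ge k_n^*\to\infty$ ([13], page 154). The nearly optimal orders form the set

$$\mathcal A_n(\varepsilon)=\{1\le k\le K_n:D_n(k)\le(1+\varepsilon)d_n\}.$$

The additional condition in [8], which we do not assume, is as follows.

(K.6) For each $\xi>0$ there are $\theta\in[0,1)$ and $c>0$ such that, for all large $n$, $D_n(k)-d_n\ge c(k_n^*)^{-\xi}|k-k_n^*|$ whenever $k\le K_n$ and $|k-k_n^*|\ge(k_n^*)^\theta$.

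Under (K.1), $x_t=\sum_{i\ge0}b_ie_{t-i}$ with $\sum_ii^{1/2}|b_i|<\infty$, and $\|\cdot\|_R$ is equivalent to the Euclidean norm ([8], Remark 1). Moreover, $\sup_k\sum_i|a_i(k)|<\infty$ ([2], Lemma 4). We also use the next result, which collects parts of Propositions 1–3 and Lemma 5 of [8].

PROPOSITION 1. *Assume* (K.1)–(K.5), *and let $q>0$.*

(a) *$\max_{k\le K_n}E\|\hat R^{-1}(k)\|^q$ is bounded for large $n$, where $\|\cdot\|$ is the operator norm.*

(b) *Both $E(x_{n+1}-\hat x_{n+1}(k))^2-\sigma^2$ and $E(y_{n+1}-\hat y_{n+1}(k))^2-\sigma^2$ equal $L_n(k)(1+o(1))$, uniformly in $k\le K_n$.*

(c) $E\max_{k\le K_n}\bigl|\,\|\hat{\mathbf a}(k)-\mathbf a\|_R^2/L_n(k)-1\bigr|^q\to0$.

We call $\hat k_n$ *S-efficient* if

$$E\left|\frac{L_n(\hat k_n)}{L_n(k_n^*)}-1\right|^r\to0\qquad\text{for some }r>1.\tag{2.1}$$

Theorem 3 and Corollary 2 of [8] establish (2.1), for all $r$, for AIC and its variants. The numerator of $PEI_n$ equals $E\|\hat{\mathbf a}(\hat k_n)-\mathbf a\|_R^2$. Hence Proposition 1, Hölder's inequality and the bound $D_n(\hat k_n)\ge d_n$ give

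$$(2.1)\ \Longrightarrow\ PEI_n\to1\ \Longrightarrow\ P\{\hat k_n\in\mathcal A_n(\varepsilon_n)\}\to1\text{ for some }\varepsilon_n\to0.\tag{2.2}$$

In practice, models whose AIC is near the minimum are often kept as serious candidates [3]. A *tolerance* is a nondecreasing function $\psi\ge0$ with $\psi(k)=o(k)$. It defines the short list

$$\mathcal C_n=\Bigl\{k\le K_n:n\bigl(\mathrm{AIC}(k)-\min_l\mathrm{AIC}(l)\bigr)\le\psi(k)\Bigr\}.$$

A *$\psi$-minimizer* is any rule with $\hat k_n\in\mathcal C_n$. The following is a moment version of Shibata's perturbation theorem.

PROPOSITION 2. *Assume* (K.1)–(K.5). *For every tolerance $\psi$, every $\psi$-minimizer satisfies* (2.1) *for all $r>1$.*

**3. Sharp bounds for the same-realization efficiency.** Let $X(t)$, $0\le t\le1$, be Slepian's process [14], the continuous centered Gaussian process with covariance $1-|s-t|$. We show in the Appendix that

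$$E\Bigl(\max_tX(t)\Bigr)^2=2,\qquad\kappa_-:=E\min_tX^2(t)=1-\frac3\pi=0.045\ldots,\tag{3.1}$$

and

$$\kappa_+:=E\max_tX^2(t)=2+\frac\pi4+\frac4\pi\sum_{j=1}^\infty\left\{\frac1{(2j-1)^3}+\frac1{(2j+1)^3}\right\}\arctan\frac1{2j}=3.415\ldots.\tag{3.2}$$

THEOREM 1. *Assume* (K.1)–(K.5) *and Gaussian noise.*

(i) *Every rule with $PEI_n\to1$ satisfies $\liminf_nPE_n\ge\kappa_-$.*

(ii) *Every S-efficient rule satisfies $\limsup_nPE_n\le\kappa_+$.*

To see why $X$ appears, consider a nearly optimal order $k=td_n$. A fraction $t$ of its risk comes from estimation and a fraction $1-t$ from approximation. The two errors behave like $B_1(t)$ and $B_2(1-t)$ for independent Brownian motions $B_1$ and $B_2$, and their sum is $X(t)$. S-efficiency does not restrict how a rule chooses among the available values of $t$.

REMARK 1. In (ii), S-efficiency cannot be weakened to $PEI_n\to1$. For every process covered by Theorem 1, there is a rule with $PEI_n\to1$ and $PE_n\to\infty$. The construction is given at the end of Section 5.

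In the next example, all values of $t$ are available at once.

EXAMPLE 1 (Staircase decay). Fix $\nu\in\{0,1\}$ and even integers $0=m_0<m_1<\cdots$ with $m_{i+1}/m_i\to\infty$. Put $n_i=\lceil e^{m_i}\rceil$ and

$$w_j=e^{-m_i}\left\{\frac{\log(m_i+1)}{\log(j+1)}\right\}^\nu,\qquad m_{i-1}<j\le m_i.$$

The Appendix gives a Gaussian process (1.1) with $\sigma^2=1$ and

$$\|\mathbf a-\mathbf a(k)\|_R^2=\sum_{j>k}w_j.\tag{3.3}$$

It satisfies (K.1)–(K.3), (K.5) and $a_j=O(e^{-j/2})$. When $\nu=1$, it also satisfies (K.6).

Let $\bar x_{n+1}=-\mathbf x_n'(n)\mathbf a(n)$ be the best linear predictor based on $x_1,\ldots,x_n$. Consider the four rules that choose from $\mathcal C_n$ the order whose forecast is

- (R1) the largest;
- (R2) the closest to $\hat x_{n+1}(K_n)$;
- (R3) the closest to $\bar x_{n+1}$;
- (R4) the farthest from $\bar x_{n+1}$.

Ties are broken in favor of the smaller order. Rules (R1) and (R2) use no knowledge of the process. Rule (R2) estimates the current error of a forecast by comparing it with the widest model, in the spirit of focused selection [4]. Rules (R3) and (R4) use the coefficients of Example 1 as fixed constants. By Proposition 2, all four rules are S-efficient under every process satisfying (K.1)–(K.5).

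THEOREM 2. *Consider Example 1 with any $K_n$ satisfying* (K.4). *Let $\psi$ be a tolerance such that $\psi(k)/k^{1/2}\to\infty$ if $\nu=0$, and $\psi(k)(\log k)/k\to\infty$ if $\nu=1$. Then all four rules have $PEI_n\to1$, whereas*

$$\lim_{i\to\infty}PE_{n_i}=\begin{cases}2,&\text{for (R1) and (R2)},\\ \kappa_-,&\text{for (R3)},\\ \kappa_+,&\text{for (R4)}.\end{cases}$$

Thus neither constant in Theorem 1 can be improved, even if (K.6) is added and the coefficients decay exponentially.

**4. Conditions under which the two efficiencies agree.** The gap can be closed by restricting either the rule or the process. We begin with the rule. Normality is not assumed unless it is mentioned.

THEOREM 3. *Let $\psi$ be a tolerance and let $K_n$ satisfy* (K.4).

(i) *If $\psi(k)=o(k^{1/2})$, then under* (K.1)–(K.5) *every $\psi$-minimizer satisfies $PE_n\to1$.*

(ii) *Otherwise there are a Gaussian process satisfying* (K.1)–(K.5) *and a $\psi$-minimizer with $\limsup_nPE_n>1$.*

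The reason is that $n\,\mathrm{AIC}(k)$ fluctuates by about $d_n^{1/2}$ between distant, nearly optimal orders. These fluctuations are determined by the early data, so they break ties without regard to the current forecast error. A tolerance of the same size allows a rule to override them.

Besides AIC, the criteria considered in [8] are

$$S_n(k)=(N+2k)\hat\sigma_k^2,\qquad\mathrm{FPE}(k)=\frac{n+k}{n-k}\hat\sigma_k^2,\qquad S_p(k)=\Bigl(1+\frac k{N-k-1}\Bigr)\tilde\sigma_k^2$$

and $C_p(k)=N\hat\sigma_k^2-(N-2k)\tilde\sigma_{K_n}^2$, where $\tilde\sigma_k^2=N\hat\sigma_k^2/(N-k)$.

COROLLARY 1. *Under* (K.1)–(K.5), *the minimizers of* AIC, FPE, $S_n$, $S_p$ *and $C_p$ satisfy $PE_n\to1$. That is, Theorem 2 of* [8] *holds without* (K.6).

For arbitrary S-efficient rules, the relevant property of the process is the following.

(U) $\operatorname{diam}\mathcal A_n(\varepsilon_n)=o(d_n)$ for every sequence $\varepsilon_n\to0$.

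THEOREM 4. *Assume* (K.1)–(K.5).

(i) *If* (U) *holds, every S-efficient rule has $PE_n\to1$, and every rule with $PEI_n\to1$ has $\liminf_nPE_n\ge1$.*

(ii) *If the noise is Gaussian and* (U) *fails, some S-efficient rule has $\limsup_nPE_n>1$, and another has $\liminf_nPE_n<1$.*

(iii) *If $K_n$ is nondecreasing, then for each S-efficient rule, $PE_n\to1$ along a set of integers of natural density one.*

REMARK 2. The exponential- and algebraic-decay examples of [8] satisfy (U), by (3.4) and (3.7) there. Ing and Wei conjectured that a criterion built on an estimate of the conditional MSPE would outperform AIC. By part (i), a rule that achieves $\liminf_nPE_n<1$ in those examples cannot also have $PEI_n\to1$. On the other hand, Theorem 2 shows that (K.6) does not imply (U).

**5. Proofs.** We take $\sigma=1$, usually omit the subscript $n$, and write $\mathcal A=\mathcal A(1)$. All statements concern large $n$ and remain valid along subsequences. The symbols $|\cdot|_1$ and $|\cdot|_2$ denote norms of sequences, and $\|\cdot\|_q$ is the $L^q$ norm, where $q\ge2$ is arbitrary. Constants $C$ may depend on $q$ and on the process, but not on $n$ or on the orders.

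Put

$$\beta(k)=N\|\mathbf a-\mathbf a(k)\|_R^2,\qquad\tau(k)=\frac{k-\beta(k)}d=\frac{2k-D(k)}d.$$

Then $\tau$ is increasing and $|\tau(k)|\le D(k)/d$. By (K.1), $\beta(k)\le CN\sum_{i>k}a_i^2=N\,o(1/k)$. Hence $D(k)\le CN$ and $\beta(n)\to0$.

Define $W(k)=(N/d)^{1/2}\{\hat x_{n+1}(k)-x_{n+1}+e_{n+1}\}$. Since $e_{n+1}$ is independent of the past, Proposition 1(b) gives

$$PE_n=(1+o(1))\,EW^2(\hat k).\tag{5.1}$$

Also,

$$(N/d)^{1/2}\{\hat x_{n+1}(k)-\bar x_{n+1}\}=W(k)+\varpi_n,\qquad E\varpi_n^2=\beta(n)/d\to0,\tag{5.2}$$

where $\varpi_n$ does not depend on $k$.

For a sequence $g=(g_l)_{l\ge0}$, write $e_t[g]=\sum_lg_le_{t-l}$. Whittle's inequalities [15] bound the $L^q$ norm of a centered linear or quadratic form in the $e_t$ by $C$ times the Euclidean norm of its coefficients. Consequently, for any finite set $T$ of times,

$$\|e_t[g]\|_q\le C|g|_2,\qquad\Bigl\|\sum_{t\in T}\bigl(e_t[g]e_t[h]-\langle g,h\rangle\bigr)\Bigr\|_q\le C(\#T)^{1/2}|g|_1|h|_2.\tag{5.3}$$

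Indeed, the matrix of this quadratic form is the product of a matrix with operator norm at most $|g|_1$ and one with Frobenius norm $(\#T)^{1/2}|h|_2$.

Let $u_{t,j}=e_t[c_j]$, $j\ge1$, be the Gram–Schmidt orthonormalization of $x_t,x_{t-1},\ldots$. The $c_j$ are orthonormal. The backward regression coefficients are the entries of $\mathbf a(j-1)$, so $\sup_j|c_j|_1<\infty$.

Define $g(k)$ by $e_t[g(k)]=\sum_i(a_i-a_i(k))x_{t+1-i}$. Then $N|g(k)|_2^2=\beta(k)$, and $g(k)$ is orthogonal to $c_1,\ldots,c_k$. It follows that

$$\sqrt N\{g(j)-g(j-1)\}=\vartheta_jc_j,\qquad\vartheta_j^2=\beta(j-1)-\beta(j),$$

for some numbers $\vartheta_j$. Splitting $|\mathbf a-\mathbf a(k)|_1$ at lag $K$ gives

$$|g(k)|_1\le C\min\bigl\{1,\ (K\beta(k)/N)^{1/2}+K^{-1/2}\bigr\},\qquad k\le K.\tag{5.4}$$

Finally, let $s=\lfloor\sqrt n\rfloor$, $M=N-s$ and $\mathcal B=\sigma(e_t:t\le n-s)$. The variables

$$Z(g)=M^{-1/2}\sum_{t=K}^{n-s-1}e_{t+1}e_t[g],\qquad Z_j=Z(c_j),$$

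are $\mathcal B$-measurable and centered. They satisfy $EZ(g)Z(h)=\langle g,h\rangle$ and $\|Z(g)\|_q\le C|g|_2$. The forecast errors and the criterion will be approximated by means of

$$V(k)=d^{-1/2}\Bigl\{\sum_{j\le k}Z_ju_{n,j}+\sqrt N\,e_n[g(k)]\Bigr\},\qquad\Xi(k)=d^{-1/2}\Bigl\{\sum_{j\le k}(Z_j^2-1)+2\sqrt N\,Z(g(k))\Bigr\}.$$

For processes on finite sets $T_n$, we write $Y_n\approx Y_n'$ if $EF(Y_n)-EF(Y_n')\to0$ uniformly over functions $F$ that are bounded by 1 and 1-Lipschitz in the maximum norm. The first lemma is standard.

LEMMA 1. *Let $\tau$ map a finite set into an interval of length $\ell$, and suppose that $\|Y(k)-Y(l)\|_q\le C_0|\tau(k)-\tau(l)|^{1/2}$ for some $q>2$. Then, for $0<h\le\ell$,*

$$\Bigl\|\max_{|\tau(k)-\tau(l)|\le h}|Y(k)-Y(l)|\Bigr\|_q\le C_qC_0\,\ell^{1/q}h^{1/2-1/q}.$$

*Suppose that $Y_n$ and $Y_n'$ satisfy the hypothesis with the same $\tau_n$ and with fixed $q$, $\ell$ and $C_0$. Suppose also that, at any fixed number of points, which may vary with $n$, their values are tight and the difference of their characteristic functions tends to zero. Then $Y_n\approx Y_n'$.*

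PROOF. The inequality is Kolmogorov's chaining bound, applied after linear interpolation in $\tau$. For the second assertion, cut the range of $\tau_n$ into cells of length $h$ and keep one point in each occupied cell. This changes $EF$ by at most $Ch^{1/2-1/q}$. The two reduced vectors have bounded dimension and the same subsequential limits. Let $n\to\infty$ and then $h\to0$. $\square$

LEMMA 2. *Let $Y=\sum_{j\le K}\{\lambda_j(Z_j^2-1)+\mu_jZ_j\}$, where $|\lambda|_2,|\mu|_2\le1$. Let $Y^G$ be the same expression in independent standard normal variables. Then, for every $p$,*

$$|\operatorname{cum}_p(Y)-\operatorname{cum}_p(Y^G)|\le C_pK/\sqrt M.$$

*In particular, $\|Y\|_q\le C$. If $\max_j|\lambda_j|\to0$ and $2|\lambda|_2^2+|\mu|_2^2\to v$, then $Y$ converges in law to $\mathcal N(0,v)$.*

PROOF. We use the Leonov–Shiryaev formula [11]: a joint cumulant of products is the sum, over those partitions of the factors that connect all the products, of the products of the cumulants of the blocks.

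First let $r\ge3$, $|g_i|_2\le1$ and $\Lambda_i=\max(1,|g_i|_1)$. We claim that

$$|\operatorname{cum}(Z(g_1),\ldots,Z(g_r))|\le CM^{1-r/2}\max_{\#I=r-2}\prod_{i\in I}\Lambda_i.\tag{5.5}$$

Expand each $Z(g_i)$ into products of two innovations. A partition contributes only if every block has at least two factors, all with the same time index. Regard the blocks as vertices and the $r$ products as edges. The resulting multigraph is connected, and edge $i$ carries a shift of $|g_i|$, evaluated at the difference of the times at its ends. The time at one chosen vertex has at most $M$ possible values.

If there are at most $r-1$ vertices, sum along a spanning tree, which has at most $r-2$ edges, and bound the other edges by 1. If there are $r$ vertices, the graph is a cycle. Young's inequality then bounds the sum by the product of $r-2$ of the $\ell^1$ norms and the two remaining $\ell^2$ norms. This proves (5.5).

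Now let $p\ge2$, expand $\operatorname{cum}_p(Y)$ in the terms $\lambda_jZ_jZ_j$ and $\mu_jZ_j$, and apply the formula to the factors $Z_j$. Since $EZ_iZ_j=\delta_{ij}$, the partitions into pairs give $\operatorname{cum}_p(Y^G)$.

Consider a partition with a *large* block, that is, one of size at least three. Its pairs link the terms into chains, and all terms of a chain have the same index $j$. By connectedness, each chain is of one of two kinds.

- It has two ends in large blocks and weight $\lambda_j^b$, with $b\ge1$. Since $\sum_j|\lambda_j|^b\le K^{1/2}$, summing over $j$ costs at most $K^{1/4}$ for each end. Each end is a variable $Z(c_j)$, and $|c_j|_1\le C$.
- It has one end in a large block and weight $\lambda_j^b\mu_j$, with $b\ge0$. Summing over $j$ inside that block turns the end into $Z(g)$, where $g=\sum_j\lambda_j^b\mu_jc_j$. Here $|g|_2\le1$ and $|g|_1\le CK^{1/2}$.

By (5.5), a large block of size $r$ with $f$ ends of the second kind contributes at most

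$$CM^{1-r/2}K^{\min(f,r-2)/2+(r-f)/4}\le CM^{1-r/2}K^{(r-1)/2}\le C(K^2/M)^{(r-2)/2}.$$

As $K^2/M\to0$, the stated bound follows. Finally, $\operatorname{cum}_2(Y^G)=2|\lambda|_2^2+|\mu|_2^2$, and $|\operatorname{cum}_p(Y^G)|\le C_p\max_j|\lambda_j|$ for $p\ge3$. The remaining assertions follow by the method of moments. $\square$

Write $J(k)=N\exp\{\mathrm{AIC}(k)\}$ and $J_0=\sum_{t=K}^{n-1}e_{t+1}^2$.

LEMMA 3. *There is $\eta>0$ such that, for every $q$ and all $k\le K$,*

$$\|W(k)-V(k)\|_q\le Cn^{-\eta}\{D(k)/d\}^{1/2},\tag{5.6}$$

$$\|J(k)-J_0-D(k)+\sqrt d\,\Xi(k)\|_q\le C\{n^{-\eta}+|g(k)|_1\}D(k)^{1/2}.\tag{5.7}$$

*Moreover, $\|\sqrt d\,\Xi(k)\|_q\le CD(k)^{1/2}$, and* (5.7) *also holds with $C_p(k)+N\tilde\sigma_K^2$ in place of $J(k)$.*

PROOF. Choose $\eta\in(0,1/4)$ with $K/\sqrt N\le Cn^{-2\eta}$. The bound for $\Xi$ follows from Lemma 2 and (5.3). All sums over $t$ below run from $K$ to $n-1$.

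Let $R(k)=E\hat R(k)$, and let $\hat T$ be the $k\times k$ Toeplitz matrix with entries $N^{-1}\sum_tx_tx_{t-|i-j|}$. Each entry of $N(\hat R(k)-\hat T)$ is a difference of two sums of at most $k$ terms with equal means. By (5.3), the Frobenius norm of $\hat R(k)-\hat T$ is therefore $O(k^{3/2}/N)$ in $L^q$.

The symbol of $\hat T-R(k)$ is a trigonometric polynomial $p$ of degree less than $k$. By (5.3), $\|p(\omega)\|_q\le C(k/N)^{1/2}$ at each frequency $\omega$. Nikolskii's inequality, $\sup|p|\le Ck^{1/q}(\int|p|^q)^{1/q}$, now bounds $\|\hat R(k)-R(k)\|$ by $Ck^{1/q}(k/N)^{1/2}$ in $L^q$. For large $q$ this is at most $Cn^{-\eta}k^{-1/2}$, and the latter bound then holds for all $q$.

Put $\mathbf u_t=(u_{t,1},\ldots,u_{t,k})'$ and $\hat\Gamma=N^{-1}\sum_t\mathbf u_t\mathbf u_t'$. The map from $\mathbf x_t(k)$ to $\mathbf u_t$ and its inverse have bounded norms. Proposition 1(a) thus gives

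$$\bigl\|\,\|\hat\Gamma^{-1}-I\|\,\bigr\|_q\le Cn^{-\eta}k^{-1/2}.\tag{5.8}$$

With $\tilde{\mathbf Z}=N^{-1/2}\sum_t\mathbf u_t(e_{t+1}-e_t[g(k)])$, the least squares identities are

$$\sqrt d\,W(k)=\mathbf u_n'\hat\Gamma^{-1}\tilde{\mathbf Z}+\sqrt N\,e_n[g(k)],\qquad N\hat\sigma_k^2=\sum_t(e_{t+1}-e_t[g(k)])^2-\tilde{\mathbf Z}'\hat\Gamma^{-1}\tilde{\mathbf Z}.$$

Let $\mathbf Z=(Z_1,\ldots,Z_k)'$. By (5.3) and $\langle c_j,g(k)\rangle=0$, each coordinate of $\tilde{\mathbf Z}-\mathbf Z$ has $L^q$ norm at most $C\{n^{-1/4}+(\beta(k)/N)^{1/2}\}$. The lengths of $\mathbf u_n$, $\mathbf Z$ and $\tilde{\mathbf Z}$ are $O(k^{1/2})$ in $L^q$. By (5.8), both $\mathbf u_n'\hat\Gamma^{-1}\tilde{\mathbf Z}-\mathbf u_n'\mathbf Z$ and $\tilde{\mathbf Z}'\hat\Gamma^{-1}\tilde{\mathbf Z}-\mathbf Z'\mathbf Z$ have $L^q$ norm at most

$$C\{n^{-\eta}k^{1/2}+kn^{-1/4}+k(\beta(k)/N)^{1/2}\}\le Cn^{-\eta}D(k)^{1/2}.$$

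This proves (5.6).

By (5.3) again, $\sum_t(e_{t+1}-e_t[g(k)])^2$ differs from $J_0-2\sqrt NZ(g(k))+\beta(k)$ by at most $C\{n^{-1/4}+|g(k)|_1\}\beta(k)^{1/2}$ in $L^q$. So (5.7) holds with $N\hat\sigma_k^2+2k$ in place of $J(k)$. In particular,

$$\|\hat\sigma_k^2-1\|_q\le C\{N^{-1/2}+D(k)/N\}.$$

The quantities $J(k)$ and $C_p(k)+N\tilde\sigma_K^2$ differ from $N\hat\sigma_k^2+2k$ by $2k(\hat\sigma_k^2-1)+O(K^2/n)\hat\sigma_k^2$ and $2k(\tilde\sigma_K^2-1)$, respectively. Since $D(K)\le K+D(k)$ and $D(k)\le CN$, both differences are at most $Cn^{-\eta}D(k)^{1/2}$ in $L^q$. $\square$

In the next two lemmas, a random order need not be a function of the data.

LEMMA 4. (a) *For all $k,l\le K$, $\|V(k)-V(l)\|_q\le C|\tau(k)-\tau(l)|^{1/2}$. Also, $\|\max_{\mathcal A}|V|\|_q\le C$ and $\|\max_{\mathcal A}|W-V|\|_q\to0$.*

(b) *If a random order $\hat k$ satisfies* (2.1), *then $W^2(\hat k)$ is uniformly integrable.*

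(c) *Let $\rho=(N/d)^{1/2}E(e_n[g(K)]\mid\mathcal B)$, so that $E\rho^2\le\beta(K)/d\le1$. For $k\le l$ in $\mathcal A$,*

$$E(V(k)\mid\mathcal B)=\rho+o(1),\qquad\operatorname{Cov}(V(k),V(l)\mid\mathcal B)=\frac{k+\beta(l)}d-E\rho^2+o(1),$$

*where the maxima of the remainders tend to zero in $L^2$.*

PROOF. Let $g^-$ be the part of a sequence $g$ with indices $l\ge s$, so that $E(e_n[g]\mid\mathcal B)=e_n[g^-]$. Since $\sum_{l>m}b_l^2=o(1/m)$ and $K=o(s)$,

$$\zeta^2:=\sum_{j\le K}|c_j^-|_2^2\le CK\sum_{l>s-K}b_l^2\to0.$$

For a $\mathcal B$-measurable vector $z\in\mathbb R^K$, the Cauchy–Schwarz inequality and (5.3) give the first of the bounds

$$\Bigl\|\sum_jz_je_n[c_j^-]\Bigr\|_q\le C\zeta\,\bigl\||z|_2\bigr\|_{2q},\qquad\Bigl\|\sum_jz_ju_{n,j}\Bigr\|_q\le C\bigl\||z|_2\bigr\|_{2q}.\tag{5.9}$$

The second follows by applying (5.3), conditionally on $\mathcal B$, to the remaining part of the sum.

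We have $V(k)=e_n[h(k)]$, where

$$h(k)=(N/d)^{1/2}g(K)+\sum_{j\le K}z_j(k)c_j,\qquad\sqrt d\,z_j(k)=\begin{cases}Z_j,&j\le k,\\-\vartheta_j,&j>k.\end{cases}$$

Hence (5.9) yields the increment bound and $\|V(k^*)\|_q\le C$. By Lemma 1, the maximum of $|V|$ over $\{k:D(k)\le2^id\}$ is at most $C2^{i/2}$ in $L^q$. Summing $q$th powers in (5.6), with $q$ large, shows that $\max_{k\le K}|W(k)-V(k)|\{D(k)/d\}^{-1/2}$ tends to zero in every $L^q$. This proves (a).

Summing over $i$ also shows that, for any $\gamma>1/2$, the variable $H=\max_{k\le K}|W(k)|\{D(k)/d\}^{-\gamma}$ has bounded moments of all orders. Now $W^2(\hat k)\le H^2\{D(\hat k)/d\}^{2\gamma}$. Taking $2\gamma<r$ and using Hölder's inequality proves (b).

For (c), note that $\max_{\mathcal A}|z(k)|_2^2\le2+d^{-1}\sum_{j\le\min(2d,K)}Z_j^2$ has bounded moments. The formula for the conditional mean follows from (5.9), applied at the $\mathcal B$-measurable order that maximizes the remainder. Moreover,

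$$|h(k)^--(N/d)^{1/2}g(K)^-|_2\le\zeta|z(k)|_2.\tag{5.10}$$

The conditional covariance is $\langle h(k),h(l)\rangle-\langle h(k)^-,h(l)^-\rangle$, and by (5.10) the second inner product is $E\rho^2+o(1)$. For all $k\le l\le K$,

$$d\,\langle h(k),h(l)\rangle=\sum_{j\le k}Z_j^2-\sum_{k<j\le l}\vartheta_jZ_j+\beta(l).\tag{5.11}$$

For $k,l\in\mathcal A$, Lemma 2 shows that this differs from $k+\beta(l)$ by $O(d^{1/2})$ in $L^q$. There are at most $4d^2$ such pairs, so taking $q>4$ completes the proof. $\square$

LEMMA 5. *Let $\tilde k\in\mathcal A$ be a $\mathcal B$-measurable order satisfying* (2.1). *Then $EW^2(\tilde k)\to1$. Suppose that $D(\hat k)/d\to1$ and $(\hat k-\tilde k)/d\to0$ in probability. Then $W(\hat k)-W(\tilde k)\to0$ in probability, and $\liminf EW^2(\hat k)\ge1$. If $\hat k$ also satisfies* (2.1), *the convergence holds in $L^2$ and $EW^2(\hat k)\to1$.*

PROOF. Conditioning on $\mathcal B$ and using Lemma 4, we get

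$$EW^2(\tilde k)=E\rho^2+\{ED(\tilde k)/d-E\rho^2\}+o(1)\to1.$$

The assumptions give $\tau(\hat k)-\tau(\tilde k)\to0$ in probability. Hence $W(\hat k)-W(\tilde k)\to0$ in probability by Lemmas 1 and 4(a). The other assertions follow from Lemma 4(b). $\square$

LEMMA 6. *Let the noise be Gaussian, let $\varepsilon_n\to0$, and put $t_k=\min(k/d,1)$. Then*

$$(W(k))_{k\in\mathcal A(\varepsilon_n)}\approx(X(t_k))_{k\in\mathcal A(\varepsilon_n)}.$$

*If $K/d\to\infty$, one may append the coordinate $(d/K)^{1/2}W(K)$ on the left and a standard normal variable independent of $X$ on the right.*

PROOF. By Lemma 4(a) and (5.6), we may replace $W$ by $V$. Since $|t_k-t_l|\le|\tau(k)-\tau(l)|$, both processes satisfy the increment condition of Lemma 1. For $k\le l$ in $\mathcal A(\varepsilon_n)$,

$$\frac{k+\beta(l)}d=\frac{D(l)-(l-k)}d=1-|t_k-t_l|+O(\varepsilon_n).$$

Given $\mathcal B$, the process $V$ is Gaussian, with the mean and covariance in Lemma 4(c). The variable $\rho$ is itself centered Gaussian. Averaging the conditional characteristic function over $\rho$ therefore cancels the term $-E\rho^2$, and leaves the characteristic function of $(X(t_k))$ up to $o(1)$. Lemma 1 now applies.

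If $K/d\to\infty$, then $(d/K)|z(K)|_2^2\to1$ in probability. By (5.9)–(5.11), the conditional mean of $(d/K)^{1/2}V(K)$ tends to 0 in probability. Likewise, its conditional variance tends to 1, and its conditional covariance with $V(k)$, $k\in\mathcal A$, tends to 0. Apply Lemma 1 with one extra point, placed at distance 1 from the others. $\square$

Define $Q(k)=D(k)/\sqrt d-\Xi(k)$ and $v(k)=\{2k-4\beta(k)\}/d$, and let $k_0=\min\mathcal A$. On $\mathcal A$, the increasing function $v$ stays in an interval of length 12.

LEMMA 7. *With $B$ a standard Brownian motion,*

$$(\Xi(k)-\Xi(k_0))_{k\in\mathcal A}\approx(B(v(k)-v(k_0)))_{k\in\mathcal A}.\tag{5.12}$$

*If $d=O(K)$, then*

$$\max_{k,l\in\mathcal A}\left|\frac{n\{\mathrm{AIC}(k)-\mathrm{AIC}(l)\}}{\sqrt d}-\{Q(k)-Q(l)\}\right|=o_p(1),\tag{5.13}$$

*and the same holds with $C_p$ in place of $n\,\mathrm{AIC}$.*

PROOF. For $k<l$,

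$$\Xi(l)-\Xi(k)=d^{-1/2}\sum_{k<j\le l}(Z_j^2-1+2\vartheta_jZ_j).$$

With independent standard normal $Z_j$, these increments would have variances $v(l)-v(k)$ and be independent over disjoint intervals. Lemma 2, after rescaling, gives $\|\Xi(l)-\Xi(k)\|_q\le C\{v(l)-v(k)\}^{1/2}$. In any fixed linear combination of increments the $\lambda_j$ are $O(d^{-1/2})$, so Lemma 2 also gives the required normal limits. Lemma 1, with $v$ in place of $\tau$, proves (5.12).

If $d=O(K)$, then (5.4) and (K.4) bound $\max_{\mathcal A}|g(k)|_1$ by a negative power of $n$. Summing $q$th powers in (5.7) gives

$$\max_{\mathcal A}|J(k)-J_0-\sqrt d\,Q(k)|=o_p(\sqrt d),$$

and similarly for $C_p$. In particular, $J(k)/n=1+O_p(n^{-1/2})$ and $J(k)-J(l)=O_p(d)$, uniformly on $\mathcal A$. Thus $n\log\{J(k)/J(l)\}=J(k)-J(l)+O_p(d/\sqrt n)$, and (5.13) follows. $\square$

We can now prove the results of Sections 2–4.

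PROOF OF PROPOSITION 2. If $k\in\mathcal C_n$, then $J(k)-J(k^*)\le J(k)\psi(k)/n\le C\hat\sigma_k^2\psi(k)$. Here $\hat\sigma_k^2\le N^{-1}\sum_tx_{t+1}^2$, which is within $O(N^{-1/2})$ of a constant in $L^q$. By Lemma 3 and (5.4), the event $\{k\in\mathcal C_n\}$ therefore implies

$$D(k)-d\le C\psi(k)+\omega(k),$$

where $\omega(k)$ is a random variable with $\|\omega(k)\|_q\le CD(k)^{1/2}$.

Since $D(k)\ge\max(k,d)$, we have $\max_k\psi(k)/D(k)\to0$. Fix $\varepsilon>0$. For $k\notin\mathcal A(\varepsilon)$ we have $D(k)-d\ge\varepsilon D(k)/(1+\varepsilon)$, so $P(k\in\mathcal C_n)\le C_\varepsilon D(k)^{-q/2}$. Taking $q>2r+2$ gives

$$E\{D(\hat k)/d-1\}^r\le\varepsilon^r+C_\varepsilon\sum_{k\ge1}\max(k,d)^{r-q/2}=\varepsilon^r+o(1).\qquad\square$$

PROOF OF THEOREM 1. Take $\varepsilon_n$ from (2.2). With probability tending to one,

$$\min_{\mathcal A(\varepsilon_n)}W^2\le W^2(\hat k)\le\max_{\mathcal A(\varepsilon_n)}W^2.$$

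The outer terms are uniformly integrable by Lemma 4(a). By Lemma 6, their means are at least $\kappa_-+o(1)$ and at most $\kappa_++o(1)$, respectively. In view of (5.1), this proves (i). Part (ii) follows because $W^2(\hat k)$ is then uniformly integrable by Lemma 4(b). $\square$

PROOF OF THEOREM 2. Proposition 2 and (2.2) give $PEI_n\to1$. Let $n=n_i$ and $m=m_i$. Then $Ne^{-m}=1+O(n^{-1/2})$ and $\beta(m)=N\sum_{j>m}w_j\to0$. Uniformly for $m_{i-1}\le k\le m$,

$$D(k)=m+\sum_{k<j\le m}\left[\left\{\frac{\log(m+1)}{\log(j+1)}\right\}^\nu-1\right]+o(1).$$

The sum vanishes if $\nu=0$. If $\nu=1$, it is nonnegative and $O(m/\log m)$, as is seen by splitting it at $\sqrt m$. For $k>m$ we have $D(k)>m$. For $k<m_{i-1}$ we have $D(k)/m\ge Ne^{-m_{i-1}}/m\to\infty$. Consequently,

$$d=m+o(1),\qquad K/d\to\infty,\qquad E\rho^2\to0.$$

Apply Proposition 2 to the member of $\mathcal C_n$ with the largest value of $D$. This gives $\varepsilon_n\to0$ such that $P\{\mathcal C_n\subset\mathcal A(\varepsilon_n)\}\to1$. The minimizer of AIC belongs to $\mathcal C_n$, so (5.13) yields, uniformly for $m_{i-1}\le k\le m$,

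$$n\bigl\{\mathrm{AIC}(k)-\min_l\mathrm{AIC}(l)\bigr\}\le\frac{C\nu m}{\log m}+\sqrt d\,\Bigl(\max_{\mathcal A}\Xi-\min_{\mathcal A}\Xi+o_p(1)\Bigr).\tag{5.14}$$

The range of $\Xi$ on $\mathcal A$ is $O_p(1)$ by (5.12). By the assumption on $\psi$, for each $\alpha>0$ the set $\mathcal C_n$ contains all integers in $[\alpha m,m]$ with probability tending to one.

Hence the points $t_k$, $k\in\mathcal A(\varepsilon_n)$, become dense in $[0,1]$. Also, the largest $\tau$-distance from a point of $\mathcal A(\varepsilon_n)$ to $\mathcal C_n$ is $o_p(1)$. By Lemmas 1, 4 and 6, the vector

$$\Bigl(\max_{\mathcal C_n}W,\ \min_{\mathcal C_n}W,\ \min_{\mathcal C_n}|W|,\ \max_{\mathcal C_n}|W|,\ (d/K)^{1/2}W(K)\Bigr)$$

converges in law to $(\max X,\min X,\min|X|,\max|X|,G)$, where $G$ is standard normal and independent of $X$.

For (R1), $W(\hat k)$ is the first coordinate. For (R2), note that $|W(K)|\to\infty$ in probability. Thus, with probability tending to one, $W(\hat k)$ is the first or second coordinate according as $W(K)$ is positive or negative. For (R3) and (R4), (5.2) shows that $|W(\hat k)|$ is the third or fourth coordinate, up to $o_p(1)$. The conclusion follows from Lemma 4(b), (5.1), (3.1) and the symmetry of $X$. $\square$

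PROOF OF THEOREM 3. (i) By passing to subsequences, we may assume that either $K/d\to0$ or $d=O(K)$. In the first case, Proposition 2 and Lemma 5 with $\tilde k=k^*$ give the result.

In the second case, let $\tilde k$ be the smallest minimizer of $Q$ on $\mathcal A$. It is $\mathcal B$-measurable. It satisfies (2.1), because $D(\tilde k)\le2d$ and $D(\tilde k)\le d+O_p(\sqrt d)$. By Proposition 2, $\hat k\in\mathcal A$ with probability tending to one, and $\max_{\mathcal A}\psi=o(\sqrt d)$. So (5.13) gives

$$Q(\hat k)\le Q(\tilde k)+o_p(1).\tag{5.15}$$

Fix $\alpha,\delta>0$. For integers $1\le i\le2/\alpha$, define

$$\Delta_i=\min\{Q(l):l\in\mathcal A,\ l\ge(i+1)\alpha d\}-\min\{Q(k):k\in\mathcal A,\ k\le i\alpha d\}$$

whenever both sets are nonempty. Suppose that $\hat k\in\mathcal A$, $|\hat k-\tilde k|\ge2\alpha d$ and $Q(\hat k)\le Q(\tilde k)+\delta$. Then some interval $[i\alpha d,(i+1)\alpha d]$ separates the two orders, and $|\Delta_i|\le\delta$.

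Now $\Delta_i$ is a 2-Lipschitz function of $\Xi-\Xi(k_0)$. Replace that process by the Brownian motion in (5.12). The increment across the gap between the two sets is then a normal summand of $\Delta_i$. It is independent of the rest of $\Delta_i$ and has variance at least $2\alpha$. So the Brownian version lies in $[-2\delta,2\delta]$ with probability at most $2\delta/\sqrt\alpha$. By (5.12) and (5.15),

$$\limsup_nP(|\hat k-\tilde k|\ge2\alpha d)\le4\delta\alpha^{-3/2}.$$

Letting $\delta\to0$ gives $(\hat k-\tilde k)/d\to0$ in probability. Lemma 5 and (5.1) complete the proof.

(ii) There is $c>0$ such that the $m_i$ in Example 1 can be chosen with $\psi(m_i/2)\ge c\sqrt{m_i}$. Take $\nu=0$, $n=n_i$, $m=m_i$ and the rule (R4). The event

$$\Omega=\Bigl\{\max_{\mathcal A}\Xi-\min_{\mathcal A}\Xi\le c/2\Bigr\}$$

belongs to $\mathcal B$, and $\liminf P(\Omega)>0$ by (5.12). By (5.14), both $m/2$ and $m$ lie in $\mathcal C_n$ on $\Omega$, apart from an event of vanishing probability. The minimizer $\hat k^A$ of AIC always lies in $\mathcal C_n$, and $W(\hat k^A)-W(\tilde k)\to0$ in $L^2$ by the proof of (i). Using (5.2) and Lemma 4(a), we obtain

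$$EW^2(\hat k)\ge E\bigl[1_\Omega\max\{V^2(m/2),V^2(m)\}\bigr]+E\bigl[1_{\Omega^c}V^2(\tilde k)\bigr]-o(1).$$

For jointly normal standard variables $G_1,G_2$ with correlation $\varrho$, the independence of $G_1+G_2$ and $G_1-G_2$ gives

$$E\max(G_1^2,G_2^2)=1+\frac2\pi\sqrt{1-\varrho^2},\qquad E\min(G_1^2,G_2^2)=1-\frac2\pi\sqrt{1-\varrho^2}.\tag{5.16}$$

Condition on $\mathcal B$, and use Lemma 4(c), $E\rho^2\to0$ and (5.16) with $\varrho=1/2$. The result is $EW^2(\hat k)\ge1+(\sqrt3/\pi)P(\Omega)-o(1)$. $\square$

PROOF OF COROLLARY 1. Apart from terms that do not depend on $k$, the logarithms of FPE, $S_n$ and $S_p$ equal $\mathrm{AIC}(k)+O(K^2/n^2)$, with nonrandom remainders. Their minimizers are therefore $\psi$-minimizers with $\psi\equiv1$ for large $n$, and Theorem 3(i) applies. For $C_p$, the proofs of Proposition 2 and Theorem 3(i) apply with $\psi=0$, by the last assertions of Lemmas 3 and 7. $\square$

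PROOF OF THEOREM 4. (i) By (2.2) and (U), $(\hat k-k^*)/d\to0$ in probability. Apply Lemma 5 with $\tilde k=k^*$.

(ii) There are $\varepsilon_n\to0$ and, along a subsequence, orders $k_n,l_n\in\mathcal A(\varepsilon_n)$ with $(l_n-k_n)/d\to\alpha\in(0,1]$. On this subsequence, choose between $k_n$ and $l_n$ the order whose forecast is farther from $\bar x_{n+1}$, or, for the second rule, closer to it. For other $n$, choose $k_n^*$. Both rules are S-efficient. By (5.2), Lemmas 4 and 6 and (5.16), their ratios $PE_n$ converge along the subsequence to $1\pm(2/\pi)\sqrt{2\alpha-\alpha^2}$.

(iii) Fix $\alpha,\delta\in(0,1)$ and put $\varepsilon=\alpha^2\delta/20$. Let $k_n$ and $l_n$ be the smallest and largest members of $\mathcal A_n(\varepsilon)$. Call $n$ *exceptional* if $l_n-k_n\ge\alpha d_n$. In that case $\alpha d_n\le l_n\le2d_n$.

Let $T$ be large, let $n<n'$ be exceptional integers in $[T,2T]$, and put $N'=n'-K_{n'}$. Since $K_{n'}\ge K_n$ and $N'/N\le3$, we have $d_{n'}\le3d_n$. Hence

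$$l_{n'}\le6l_n/\alpha.\tag{5.17}$$

Suppose also that $n'\ge(1+2\delta)n$, so that $N'/N\ge1+\delta$. If $k_{n'}<l_n$, then $D_n(k_{n'})\ge D_n(l_n)-\varepsilon d_n$, that is, $\beta_n(k_{n'})-\beta_n(l_n)\ge l_n-k_{n'}-\varepsilon d_n$. Since $\beta_{n'}=(N'/N)\beta_n$, it follows that

$$3\varepsilon d_n\ge D_{n'}(k_{n'})-D_{n'}(l_n)\ge\delta(l_n-k_{n'})-2\varepsilon d_n.$$

In all cases, then, $k_{n'}\ge l_n-5\varepsilon d_n/\delta\ge(1-\alpha/4)l_n$. Since $n'$ is exceptional, $k_{n'}\le(1-\alpha/2)l_{n'}$. Therefore $l_{n'}\ge(1+\alpha/4)l_n$.

Comparing this with (5.17), we see that a sequence of exceptional integers in $[T,2T]$ with successive ratios at least $1+2\delta$ has at most $p(\alpha)$ terms, where $p(\alpha)$ does not depend on $\delta$. So $[T,2T]$ contains at most $p(\alpha)(4\delta T+1)$ exceptional integers.

Now take $\varepsilon_n$ from (2.2). As $\delta$ was arbitrary, the set $\{n:\operatorname{diam}\mathcal A_n(\varepsilon_n)\ge\alpha d_n\}$ has density zero for every $\alpha$. A diagonal argument gives a set of density one along which $\operatorname{diam}\mathcal A_n(\varepsilon_n)=o(d_n)$. The proof of (i) applies along this set. $\square$

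PROOF OF REMARK 1. The statistic $Y=\mathbf x_n'(n)\{\mathbf a(n)-\mathbf a(1)\}$ is centered Gaussian, and its variance has a positive limit. By the least squares identities in the proof of Lemma 3 and $\beta(n)\to0$,

$$E\|\hat{\mathbf a}(1)-\mathbf a(1)\|_R^2=O(N^{-1}),\qquad E\{\hat x_{n+1}(1)-x_{n+1}+e_{n+1}-Y\}^2=O(N^{-1}).$$

Since $d/N\to0$, there are $\lambda_n\to\infty$ with $\lambda_nP(|Y|>\lambda_n)=d/N$. Select order 1 if $|Y|>\lambda_n$, and $k^*$ otherwise. The event $\{|Y|>\lambda_n\}$ contributes $O(N^{-1})+O(d/(N\lambda_n))=o(d/N)$ to the numerator of $PEI_n$. It contributes at least $\lambda_nd/(2N)-O(N^{-1})$ to the numerator of $PE_n$. By Proposition 1, $PEI_n\to1$ and $PE_n\to\infty$. $\square$

**6. Discussion and concluding remarks.** (1) *The reach of the Ing–Wei theorem.* Its conclusion holds without (K.6), and for all minimizers of AIC up to a tolerance $o(k^{1/2})$. Over the class (K.1)–(K.5), no larger tolerance is possible. Independent-realization efficiency, by contrast, survives every tolerance $o(k)$. Thus Shibata's perturbation argument is not enough to justify a criterion for same-realization predictions.

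(2) *How often the gap occurs.* The sample sizes in Theorem 2 are sparse. For nondecreasing $K_n$, Theorem 4(iii) shows that density zero is unavoidable for S-efficient rules. The gap requires orders with very different proportions of estimation and approximation error to have nearly the same risk.

(3) *Restrictions.* Normality is used to identify the limit of the approximation error in Lemma 6. We have not determined the analogues of $\kappa_-$ and $\kappa_+$ for other noise distributions. The rules attaining these two constants are tailored to the example, while those attaining the ratio 2 are not. We have not tried to weaken (K.2)–(K.4).

## APPENDIX

VERIFICATION OF EXAMPLE 1. Since $e^{-m}\log(m+1)$ decreases on the positive integers, $w_j\le e^{-j}$. Put $\sigma_j^2=1+\sum_{l>j}w_l$ and $\phi_j=w_j^{1/2}/\sigma_{j-1}$, so that $0<\phi_j\le e^{-j/2}$. Every sequence in $(-1,1)$ is the partial autocorrelation sequence of a stationary Gaussian process [12]. Take the centered process with partial autocorrelations $\phi_j$ and variance $\sigma_0^2$. Its prediction variance at order $k$ is $\sigma_0^2\prod_{j\le k}(1-\phi_j^2)=\sigma_k^2$. This gives $\sigma^2=1$, (3.3) and (K.5).

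The prediction polynomials satisfy $A_k(z)=A_{k-1}(z)-\phi_kz^kA_{k-1}(1/z)$. Their coefficient sequences have $\ell^1$ norm at most $\prod_j(1+\phi_j)$. Hence they converge in $\ell^1$, and $|a_j|\le C\sum_{k\ge j}\phi_k=O(e^{-j/2})$. Each $A_k$ has no zeros in the closed unit disc, and $|A_k|\ge\prod_j(1-\phi_j)>0$ on the circle. The same lower bound therefore holds in the disc, which proves (K.1).

Let $\nu=1$. Then $w_j\log(j+1)$ is nonincreasing, and $D(j)-D(j-1)=1-Nw_j$. The minimality of $k^*$ gives $Nw_{k^*}\ge1$, and also $Nw_{k^*+1}\le1$ if $k^*<K$. Hence

$$1-Nw_j\ge1-\frac{\log(k^*+2)}{\log(j+1)}\quad(k^*<j\le K),\qquad Nw_j-1\ge\frac{\log(k^*+1)}{\log(j+1)}-1\quad(j\le k^*).$$

So $D(k)-d$ is a sum of $|k-k^*|$ nonnegative terms. Given $\xi>0$, choose $\theta$ with $\max(0,1-\xi)<\theta<1$. If $|k-k^*|\ge(k^*)^\theta$ and $n$ is large, at least a third of these terms have $|j-k^*|\ge(k^*)^\theta/2$. Each such term is at least $c(k^*)^{\theta-1}/\log k^*\ge(k^*)^{-\xi}$. This proves (K.6). $\square$

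PROOF OF (3.1). The law of $\max X$ is due to Slepian [14], and the following form is convenient. A covariance calculation shows that $X(0)$ and $X(1)$ are independent standard normal variables. Given their values $x$ and $y$, the process is a Brownian bridge with variance parameter 2. Hence $P(\max X>z\mid x,y)=e^{-(z-x)(z-y)}$ for $z\ge\max(x,y)$. With $\mathcal E$ an independent standard exponential variable,

$$\max X\overset{d}=\frac{X(0)+X(1)}2+\frac{\sqrt{(X(0)-X(1))^2+4\mathcal E}}2\overset{d}=\frac{G+\chi}{\sqrt2},$$

where $G$ is standard normal and $\chi^2$ is an independent chi-squared variable with three degrees of freedom. Thus $E(\max X)^2=2$.

Next, $\min X^2=0$ unless the path has constant sign. By symmetry, $\kappa_-=E[(G+\chi)^2;G+\chi<0]$. Polar coordinates in $\mathbb R^4$ give

$$\kappa_-=\frac8\pi\int_0^{\pi/4}(\cos w-\sin w)^2\sin^2w\,dw=1-\frac3\pi.\qquad\square$$

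PROOF OF (3.2). Let $\varphi$ be the standard normal density. In the coordinates $u=(x+y)/\sqrt2$ and $v=(y-x)/\sqrt2$, the reflection principle gives

$$F(b):=P\bigl(\max|X|<b/\sqrt2\bigr)=\sum_{j\in\mathbb Z}\iint_{|u|+|v|<b}\varphi(u)\{\varphi(v+2jb)-\varphi(u+(2j+1)b)\}\,du\,dv.$$

The positive terms add up to the Gaussian measure of a chain of squares. Its complement consists of $\{|u|>b\}$ and the triangles $\{|v-mb|<|u|<b\}$ with $m$ odd. Substitute this in $\kappa_+=\int_0^\infty b\{1-F(b)\}\,db$, rescale by $b$, and use $\int_0^\infty b^3\varphi(bu)\varphi(bv)\,db=\pi^{-1}(u^2+v^2)^{-2}$. We get

$$\kappa_+=\frac12+\frac4\pi\Bigl(\sum_{m>0,\ m\text{ odd}}I_m+\sum_{m\in\mathbb Z,\ m\text{ odd}}I_m'\Bigr),$$

where

$$I_m=\int_0^1\!\!\int_{m-u}^{m+u}\frac{dv\,du}{(u^2+v^2)^2},\qquad I_m'=\int_0^1\frac{(1-u)\,du}{\{u^2+(u+m)^2\}^2}.$$

Write $\alpha_l=\arctan(1/l)$, with $\alpha_0=\pi/2$. Elementary integration gives

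$$I_m=\frac1{2m^2}\Bigl\{\alpha_{m-1}-\alpha_{m+1}+\frac1{(m-1)^2+1}+\frac1{(m+1)^2+1}\Bigr\}-\frac12\int_{m-1}^{m+1}\frac{dv}{(1+v^2)^2}.$$

Similarly, $I_{-1}'=1/2+\pi/4$, and $I_m'=\{(m+2)\alpha_{m+1}-1\}/(2m^3)$ for $m\ne-1$. Collect the coefficients of $\alpha_{2j}$ and use $\sum_{j\ge1}(4j^2-1)^{-2}=\pi^2/16-1/2$. The two sums then add up to

$$\frac{3\pi}8+\frac{\pi^2}{16}+\sum_{j\ge1}\alpha_{2j}\{(2j-1)^{-3}+(2j+1)^{-3}\},$$

which proves (3.2). $\square$
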